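# Completing random low rank kernel matrices from (1+ε)nr entries via cross-fitted alternating least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel matrix of order $n$ and rank $r\ll n$ has about $nr$ free parameters. We show that, for every fixed $\varepsilon>0$, it can be completed in polynomial time from $(1+\varepsilon)nr$ uniformly sampled entries in the following model: $K=UU^T$, the entries of $U$ are i.i.d., centred and subgaussian, and $\log^C n\le r\le n^{1/100}$. Recovery holds to any precision, with high probability. For Gaussian $U$, $(1-\varepsilon)nr$ entries do not determine $K$, so the threshold is sharp. The algorithm is a form of alternating least squares (ALS). A dynamic program over subsets of the data lets it reuse one sample for logarithmically many steps, while every regression sees independent data.

## 1 Introduction

Kernel methods need an $n\times n$ matrix $K$ that is often too expensive to evaluate in full. A factorization $K\approx UU^T$ with $U\in\mathbb R^{n\times r}$ stores it in $nr$ numbers. The Nyström method [2] finds such a factorization by reading whole columns. Bhardwaj and Karnick [1] proposed to sample individual entries and fit them by ALS. They found about $nr\log n$ entries sufficient in experiments, although their analysis needs many more.

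This leaves open how many scattered entries are really needed. For a generic matrix of rank $r$, Nyström reads about one entry per parameter. Can an efficient algorithm do the same when the positions are uniformly random?

In this paper we show that it can, for random factors with i.i.d. subgaussian entries and $\log^C n\le r\le n^{1/100}$. The reason is a coincidence of two thresholds. An ALS step with $d$ fresh entries per row multiplies the noise-to-signal ratio by $r/(d-r)$, so it contracts when $d>2r$. Each entry of a symmetric matrix serves two rows, so $d=2r$ corresponds to $nr$ entries.

The difficulty is that this budget pays for only one fresh sample. We split the indices into $O(\log n)$ blocks and fit each block to an estimate computed without it. That estimate is defined recursively in the same way. The recursion has logarithmic depth but only polynomially many distinct subproblems.

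### 1.1 Literature Review

The analysis in [1] extends that of Jain et al. [3], which draws new entries for each step. For $\mu$-incoherent matrices the optimal order is now known to be $\mu nr\log n$. The lower bound is due to Candès and Tao [4]. It is attained by nuclear norm minimization [5, 6] and by a nonconvex method [7]. The logarithm is forced by worst-case matrices, so removing it requires a narrower class. For random subspaces, Kelner et al. [8] give a fast algorithm using $nr^{1+o(1)}$ entries up to logarithmic factors.

| Algorithm | Entries | Matrices |
|---|---|---|
| ALS with resampling [3] | $\tilde O(\kappa^4\mu^2nr^{4.5})$ | incoherent, condition number $\kappa$ |
| Kelner et al. [8] | $\tilde O(nr^{1+o(1)})$ | regular subspaces |
| [5, 6, 7] | $O(\mu nr\log n)$ | incoherent |
| This paper | $(1+\varepsilon)nr$ | i.i.d. factor, $\log^Cn\le r\le n^{1/100}$ |

*Table 1: Polynomial time completion from uniformly sampled entries.*

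Efficient recovery at the parameter count was predicted by statistical physics methods [9], and recovery near it has been observed numerically [10]. We know of no earlier proof. A message passing form of ALS was proposed in [11]. Sharp error recursions for rank one ALS with fresh Gaussian measurements appear in [12].

Several of our tools have precedents. Mossel et al. [13] hold out vertices before refining a spectral estimate. Dynamic programming over subsets of $O(\log n)$ classes comes from colour coding [14], which Hopkins and Steurer [15] used to evaluate sums over paths. Here it is applied to a nonlinear iteration. Our leave-one-out and spectral calculations follow the methods of [16] and [17].

## 2 Proposed Method

Fix $\varepsilon\in(0,1]$. Let $\sqrt r\,U$ have i.i.d. entries from a fixed subgaussian law with mean zero and variance one. Write $u_i$ for the rows of $U$, and let $K=UU^T$. Each pair $\{i,j\}$ with $i\ne j$ belongs to the sample $\Omega$ independently with probability $p=2(1+\varepsilon)r/n$. Thus $\mathbb E|\Omega|\le(1+\varepsilon)nr$. Set
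$$d=\lceil(2+\varepsilon)r\rceil,\qquad \rho=\frac r{d-r}\le\frac1{1+\varepsilon},\qquad \theta=\frac1{1+\varepsilon/2},\qquad \nu_\ell=\theta^{\ell-1}\log^7n .$$
Let $t_1$ be the first index with $\nu_{t_1}\le r^{-4}$, and $t$ the first with $\nu_t\le n^{-14}$.

Partition $[n]$ into $k=\lceil10t/\varepsilon\rceil$ blocks of nearly equal size. A *level $\ell$ set* is a union of $k-t+\ell$ blocks, for $0\le\ell\le t$. For each such set $S$ we compute an estimate $V^S$ of $U_S$, up to a change of basis. Subscripts select rows, and $+$ denotes the pseudo-inverse.

**Sampling.** By random thinning and assignment, extract from $\Omega$ independent, possibly overlapping samples $\Omega_0,\dots,\Omega_{t_1}$. The first has rate $p_0=p-t_1/n$ and the others have rate $1/n$. For large $n$, every level set satisfies $(2+1.5\varepsilon)r\le p_0|S|\le4r$.

An index $i\notin S$ therefore has at least $d$ neighbours in $S$ under $\Omega_0$, except with probability $e^{-cr}$. To *draw a list* $J$ for $i$, draw $d$ indices of $S$ with replacement. Then replace the distinct values by randomly chosen distinct neighbours of $i$. The neighbour set is uniform given its size, so $J$ consists of $d$ independent uniform indices of $S$.

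**Algorithm 1** Cross-fitted ALS

**Require:** entries of $K$ on $\Omega$, rank $r$, slack $\varepsilon$, precision $\eta$

**Ensure:** $\hat U\in\mathbb R^{n\times r}$

1. For each level 0 set $S$, form the matrix on $S\times S$ equal to $K$ on $\Omega_0$ and zero elsewhere. Let $V^S$ be its top $r$ orthonormal eigenvectors times $\sqrt{|S|/r}$. Replace rows of norm above $\log n$ by zero.
2. For $\ell=1,\dots,t$ and each level $\ell$ set $S$:
   - For each block $a\subset S$ and each $i\in a$, draw a list $J$ in $S\setminus a$. Put $V=V^{S\setminus a}$ and $y=(K_{ji})_{j\in J}$.
   - Set $x_i=(r/d)V_J^Ty$ if $\ell=1$, and $x_i=V_J^+y$ otherwise. Let $X_a$ have rows $x_i$, $i\in a$.
   - Form $V^S$ by (1) if $\ell\le t_1$, and by (2) otherwise.
3. With $b$ the first block, set $D=(V^{[n]}_{[n]\setminus b})^+V^{[n]\setminus b}$ and $\hat U=V^{[n]}\big((D+D^T)/2\big)^{1/2}$.
4. Repeat $O(\log\log(1/\eta))$ times: find $\Delta$ with $\hat U^T\Delta$ symmetric that minimizes $|P_\Omega(K-\hat U\hat U^T-\hat U\Delta^T-\Delta\hat U^T)|$, and add it to $\hat U$.

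Here $P_\Omega$ lists the entries on $\Omega$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The matrices $X_a$ come in different bases and must be merged. Let $b$ be the first block of $S$. At early levels we *calibrate*:
$$T_a=\frac{r^2n}{|a||b|}\sum_{\substack{i\in b,\ j\in a\\ \{i,j\}\in\Omega_\ell}}K_{ij}x_ix_j^T,\qquad \tilde X_a=X_aT_a^{-1}T_b^{1/2},$$
$$V^S_a=\tilde X_a+\Gamma_aC_a^{1/2},\qquad C_a=(1+\nu_\ell)I-\frac r{|a|}\tilde X_a^T\tilde X_a. \tag{1}$$
The matrix $\Gamma_a$ has fresh $N(0,1/r)$ entries. This added noise gives all blocks the same error covariance. At late levels we *align*:
$$V^S_a=X_aG_a^T,\qquad G_a=(V_L^{S\setminus b})^+V_L^{S\setminus a},\qquad L=S\setminus(a\cup b). \tag{2}$$

There are at most $(ek/t)^t=n^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ level sets, and each costs polynomial time. We work in exact real arithmetic, with random draws and eigendecompositions as primitives.

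### 2.1 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\varepsilon$ and the entry law as above, and let $\log^Cn\le r\le n^{1/100}$. With probability $1-n^{-\omega(1)}$, for every $\eta\in(0,1/10)$, Algorithm 1 returns $\hat U$ with*
$$\|K-\hat U\hat U^T\|_F\le\eta .$$
*It uses $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}+n^{O(1)}\log\log(1/\eta)$ operations.*

We write *w.o.p.* for probability $1-n^{-\omega(1)}$. An implication holds w.o.p. if the probability of its hypothesis without its conclusion is $n^{-\omega(1)}$. Constants may depend on $\varepsilon$ and the entry law. The notation $\tilde O$ hides powers of $\log n$ with absolute exponents. Put $\delta=r^{-1/4}$, and take $C$ large enough that every $\tilde O(\delta)$ below is $o(1)$.

We use four standard facts.

- **(F1)** [18] If $\sqrt r\,g$ has independent centred subgaussian coordinates of variance one, then for fixed $H$, w.o.p. $g^THg=\operatorname{tr}H/r+\tilde O(\|H\|_F/r)$.
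- **(F2)** [18, 19] An $N\times r$ matrix with i.i.d. entries distributed as such a coordinate of $g$ has norm $O((\sqrt N+\sqrt r+s)/\sqrt r)$, except with probability $2e^{-s^2}$. If $N\ge(1+c)r$, its least singular value is at least $c'$, except with probability $e^{-c'r}$.
- **(F3)** [20] Suppose $V$ has at most $2r$ columns, rows of norm at most $\lambda\ge1$, and $(r/|S|)V^TV\preceq2I$. Then $\|V_J\|\le\lambda\log n$, except with probability $e^{-c\log^2n}$.
- **(F4)** [21, Section 4] Let $W$ be symmetric of order at most $n$, with independent centred entries bounded by $\tau$. Suppose the variances in each row sum to at most $\sigma^2$. For $\gamma\in(0,1]$, $\mathbb P(\|W\|>2(1+\gamma)\sigma+s)\le ne^{-c\gamma s^2/\tau^2}$.

Let $\mathcal F_S$ consist of $U_S$, the samples inside $S$, and the algorithm's random choices at subsets of $S$. Then $V^S$ is a function of $\mathcal F_S$. This gives the property on which the proof rests:

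> **(I)** Given $\mathcal F_{S\setminus a}$, the pairs $(u_i,J_i)$, $i\in a$, are i.i.d. Each $u_i$ has its original law and is independent of its uniform list $J_i$.

Different blocks are dependent. We estimate each under its own conditioning and then take a union bound.

A family $(\xi_j)_{j\in S}$ in $\mathbb R^r$ or $\mathbb R^{2r}$ is *spread* if:

- **(S1)** all $|\xi_j|\le2$, and $\|\frac r{|S|}\sum_j\xi_j\xi_j^T-I\|\le\delta$;
- **(S2)** for every $H$ with $\|H\|\le1$, all but a fraction $n^{-1/2}$ of the indices satisfy $|\xi_j^TH\xi_j-\operatorname{tr}H/r|\le\delta$.

Disjoint unions and orthogonal images of spread families are spread. We also use three properties of a matrix $V$ with rows indexed by $S$.

- It is *stable* if $\mathbb P_J(\sigma_{\min}(V_J)<\log^{-2}n)\le\exp(-\log^{3/2}n)$.
- It is *$\nu$-regular* if $V=(U_S+\sqrt\nu Z)O$ with $O$ orthogonal, the rows $(u_j,z_j)$ are spread, and $V/\sqrt{1+\nu}$ is stable.
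- It is *$\nu$-close* if $V=(U_S+Z)G$ with $G$ invertible, $\|Z\|_F^2\le2\nu|S|$ and $\max_j|z_j|^2\le r\nu$.

A $\nu$-regular matrix is $\nu$-close. The proof is an induction on the level:

1. Base case: the spectral estimate is correlated with $U_S$ in every direction.
2. Early levels: $V^S$ is $\nu_\ell$-regular for $1\le\ell\le t_1$.
3. Late levels: $V^S$ is $\nu_\ell$-close for $t_1\le\ell\le t$.

The tolerances in these definitions do not depend on the level, so hidden constants do not accumulate.

**Lemma 1 (Initialization).** *For a level 0 set $S$, w.o.p. all singular values of $(r/|S|)(V^S)^TU_S$ lie in $[c,2]$.*

*Proof.* Put $\alpha=p_0|S|/r\in[2,4]$ and $Q=\sqrt{r/|S|}\,U_S$. W.o.p. $Q^TQ=I+o(1)$, the entries of $Q$ are $\tilde O(n^{-1/2})$, all $|u_i|=1+o(1)$, and $|K_{ij}|\le\tau=\tilde O(r^{-1/2})$ for $i\ne j$. Condition on such a $U$.

The matrix in step 1 is $Y=\alpha QQ^T+W+o(1)$, where $W=Y-\mathbb EY$. The variances in each row of $W$ sum to $\alpha+o(1)$. By (F4), w.o.p. $\|W\|\le2\sqrt\alpha+o(1)$.

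We claim that for each fixed $h$, w.o.p. $Q^TW^hQ=m_hI+o(1)$. Here $m_h$ is the $h$-th moment of the semicircle law of variance $\alpha$.

Consider a fixed connected graph whose edges have multiplicities $f_e\ge2$. Sum $\prod_e\mathbb E|W_e|^{f_e}$ over its embeddings with a given root. Bound edges outside a spanning tree, and multiplicities above two, by powers of $\tau$. Then sum over the leaves in turn. The result is $O(\tau)$ unless the graph is a tree with every edge doubled. Such a tree with $h/2$ edges gives $\alpha^{h/2}+o(1)$.

Walks that double a tree are closed, and their shapes are counted by the Catalan numbers. Hence $\mathbb EW^h-m_hI$ has absolute row sums $o(1)$, and so has norm $o(1)$.

Next expand the $2s$-th central moment of an entry of $Q^TW^hQ$ into $2s$ walks. A term vanishes unless every edge occurs at least twice and every walk shares an edge with another. There are then at most $s$ components, each contributing $O(n)$. The endpoint weights contribute $\tilde O(1/n)^{2s}$, so the moment is $O_s(\tilde O(1/n)^s)$. Since $s$ is arbitrary, each entry is w.o.p. within $n^{-1/3}=o(1/r)$ of its mean. This proves the claim.

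Let $z$ be the midpoint of $2\sqrt\alpha$ and $\alpha+1$, and put $R=(zI-W)^{-1}$. The Neumann series gives $Q^TRQ=g(z)I+o(1)$, where
$$g(z)=\frac{z-\sqrt{z^2-4\alpha}}{2\alpha}.$$
This function decreases and $g(\alpha+1)=1/\alpha$, so $\alpha g(z)\ge1+c$. For $x=RQy\neq0$,
$$x^T(Y-zI)x=(\alpha g(z)^2-g(z)+o(1))|y|^2>0 .$$
Thus $Y$ has $r$ eigenvalues above $z$. Every unit vector $x$ in its top eigenspace satisfies $\alpha|Q^Tx|^2\ge z-\|W\|-o(1)\ge c$.

Finally, at most $n/\log^2n$ rows are set to zero. By (F2) with $s^2=2n/\log n$ and a union bound, every set of that many rows of $Q$ has norm $o(1)$. The truncation therefore changes the matrix in the statement by $o(1)$. ∎

Call a matrix function $\Phi(J)$ *tame* if it has two properties. First, $\|\Phi\|=\tilde O(1)$ everywhere. Second, on a set of lists of probability $1-n^{-\omega(1)}$, the rank of $\Phi(J)-\Phi(J')$ is at most a constant times the Hamming distance between $J$ and $J'$. Sums and products of boundedly many tame matrices are tame.

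For tame $\Phi$, w.o.p.
$$\operatorname{tr}\Phi/r=\mathbb E\operatorname{tr}\Phi/r+\tilde O(r^{-1/2}). \tag{3}$$
Indeed, the left side is $\tilde O(1/r)$-Lipschitz on the good set. Extend it to all lists with the same constant and apply McDiarmid's inequality.

**Lemma 2 (Spread rows).** *Let $\xi_i=\Phi_ig_i$ be i.i.d. over a block. Suppose $\Phi_i$ is tame of order $r$ or $2r$, $\mathbb E\Phi_i\Phi_i^T=I$, and $g_i$ is as in (F1) and independent of $\Phi_i$. Then w.o.p. the family is spread, and it stays spread if each vector is moved by at most $n^{-1/6}$.*

*Proof.* For fixed $\|H\|\le1$, (F1) and (3) give $|\xi_i^TH\xi_i-\operatorname{tr}H/r|\le\delta/4$ w.o.p. In particular $|\xi_i|^2\le3$. Hoeffding's inequality, applied to each entry, gives (S1) with error $\tilde O(r^2/\sqrt n)$.

Take a $\delta/40$-net of the unit ball of matrices, of size at most $n^{4r^2}$. For a given net point, the probability that $r^3$ rows violate the first estimate is at most $n^{-r^3}$. A union bound gives (S2) with $\delta/2$ in place of $\delta$. The permitted movement changes all these quantities by $O(rn^{-1/6})=o(\delta)$. ∎

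Taking $\Phi_i=I$ shows that w.o.p. the rows of $U$ are spread on every block. A list has at least $(2+\varepsilon/2)r$ distinct indices, except with probability $e^{-r}$. So (F2) and Markov's inequality show that w.o.p., for lists in every level set,
$$\mathbb P_J(\sigma_{\min}(U_J)<c)\le e^{-cr}. \tag{4}$$

The next lemma produces the sharp constant.

**Lemma 3 (Least squares step).** *Let $V,W\in\mathbb R^{S\times r}$ be fixed, with $V$ stable and its rows spread. Put $B=V_J^+W_J$. After setting $B=0$ on an event of probability $n^{-\omega(1)}$, the following hold.*

*(a) If the rows $(v_j,w_j)$ are spread, then $B$ is tame, $\|\mathbb EB\|=\tilde O(\delta)$ and $\|\mathbb EBB^T-\rho I\|=\tilde O(\delta)$.*

*(b) If $V^TW=0$, $\|W\|_F^2\le s|S|$ and $\max_j|w_j|^2=O(rs)$, then $\mathbb E\|B\|_F^2\le(\rho+o(1))rs$.*

*Proof.* Call $J$ good if $\sigma_{\min}(V_J)\ge\log^{-2}n$ and, in addition, $\|W_J\|\le2\log n$ in case (a) or $\|W_J\|_F^2\le rs\log^2n$ in case (b). By stability, (F3) and Chernoff's bound, $J$ is good w.o.p. Put $R=(V_J^TV_J)^{-1}$, and set $R=B=0$ on other lists. Changing $h$ indices changes each of $R$ and $V_J^TW_J$ by rank at most $2h$ between good lists. So $B$ is tame in case (a).

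Draw one more row $(v,w)$, and define
$$q=v^TRv,\qquad e=w-B^Tv.$$
Let $R',B'$ be computed from all $d+1$ rows. We use them only on the symmetric event that all sublists of length $d$ are good. Its complement contributes negligibly to the expectations below. The Sherman–Morrison formula gives
$$R'v=\frac{Rv}{1+q},\qquad w-B'^Tv=\frac e{1+q},\qquad B'=B+\frac{Rve^T}{1+q}. \tag{5}$$
Summing over the $d+1$ rows, we also have
$$\sum_jv_jv_j^TR'=I,\qquad \sum_jv_j(w_j-B'^Tv_j)^T=0. \tag{6}$$

*Leverage.* Let $R_j$ omit row $j$, and put $q_j=v_j^TR_jv_j$. By (S2), all $q_j=\operatorname{tr}R_j/r+\tilde O(\delta)$, except with probability $O(d/\sqrt n)$. Each $\operatorname{tr}R_j$ is within $\tilde O(1)$ of $\operatorname{tr}R'$, so the $q_j$ agree up to $\tilde O(\delta)$. The trace of the first identity in (6) reads $\sum_jq_j/(1+q_j)=r$. Since $r/d=\rho/(1+\rho)$,
$$q=\rho+\tilde O(\delta)\quad\text{except with probability }O(d/\sqrt n). \tag{7}$$

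*Part (a).* Write $\approx$ for equality up to $\tilde O(\delta)$, and let $\beta=\mathbb E\|B\|_F^2/r$. By (S2) and (3), $|e|^2\approx1+\beta$, except with probability $O(d/\sqrt n)$.

Fix a unit vector $\phi$. Let $\chi_1,\chi_2$ be vectors of norm $\tilde O(1)$ that depend only on $J$. Let $f=\tilde O(1)$ be a random scalar with $f\approx f_0$, a constant, except with probability $O(d/\sqrt n)$. Then
$$r\,\mathbb E\big[f\,(\phi^Tv)(\chi_1^Tv+\chi_2^Tw)\big]\approx f_0\,\mathbb E\,\phi^T\chi_1. \tag{8}$$
To see this, note that the exceptional event contributes $\tilde O(r^2/\sqrt n)$. Elsewhere, replacing $f$ by $f_0$ costs $\tilde O(\delta)$ by Cauchy–Schwarz and (S1). Then (S1) evaluates the expectation over the last row.

The summands in (6) are exchangeable, so each has the same expectation as the last. Test the first identity against $\phi$ on both sides. By (5) and (8),
$$\frac\rho{1+\rho}\approx r\,\mathbb E\frac{(\phi^Tv)(v^TR\phi)}{1+q}\approx\frac{\phi^T(\mathbb ER)\phi}{1+\rho}.$$
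Hence $\phi^T(\mathbb ER)\phi\approx\rho$. Testing the second identity against $\phi$ and a fixed unit vector $\psi$ gives $\phi^T(\mathbb EB)\psi\approx0$ in the same way.

Now test it against $\phi$ and $B'^T\phi$, which is a symmetric function of the rows. This gives
$$0\approx r\,\mathbb E\frac{(\phi^Tv)(e^TB^T\phi)}{1+q}+r\,\mathbb E\frac{(\phi^Tv)(v^TR\phi)|e|^2}{(1+q)^2}\approx-\frac{\mathbb E|B^T\phi|^2}{1+\rho}+\frac{\rho(1+\beta)}{(1+\rho)^2}.$$
Averaging over an orthonormal basis yields $\beta\approx\rho(1+\beta)/(1+\rho)$, so $\beta\approx\rho$. Substituting back gives $\mathbb E|B^T\phi|^2\approx\rho$, uniformly in $\phi$.

*Part (b).* By (6), $\sum_j|w_j-B'^Tv_j|^2=\sum_jw_j^T(w_j-B'^Tv_j)$. Exchangeability gives
$$\mathbb E\frac{|e|^2}{(1+q)^2}=\mathbb E\frac{w^Te}{1+q}+o(s).$$
Both numerators are $\tilde O(rs)$, so the exception in (7) contributes $o(s)$. Since $V^TW=0$,
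$$\mathbb E\,w^Te=\mathbb E|w|^2,\qquad \mathbb E|e|^2=\mathbb E|w|^2+(1+O(\delta))\,\mathbb E\|B\|_F^2/r .$$
Replacing $q$ by $\rho$ gives $\mathbb E|e|^2=(1+\rho)\mathbb E|w|^2+o(s)$, and (b) follows. ∎

**Lemma 4 (Early levels).** *Let $S$ have level $1\le\ell\le t_1$. Suppose all $V^{S\setminus a}$ satisfy the conclusion of Lemma 1 if $\ell=1$, or are $\nu_{\ell-1}$-regular if $\ell>1$. Then w.o.p. $V^S$ is $\nu_\ell$-regular.*

*Proof.* Write $\nu=\nu_\ell$, fix a block $a$, and condition on $\mathcal F_{S\setminus a}$. By (I), $x_i=M_iu_i$, where the $M_i=M(J_i)$ are i.i.d. and independent of the $u_i$. We modify $M$ on a negligible event, using (F3) or Lemma 3. Put $\bar M=\mathbb EM$ and $F=\bar M^{-1}M-I$, so that $\mathbb EF=0$. We claim
$$\|\bar M^{\pm1}\|=\tilde O(1),\qquad F/\sqrt\nu\ \text{is tame},\qquad \mathbb EFF^T\preceq(1-c)\nu I. \tag{9}$$

For $\ell=1$, we have $M=(r/d)(V^{S\setminus a}_J)^TU_J$. Lemma 1 and (F3) give $\|F\|=O(\log^3n)=o(\sqrt{\nu_1})$, and (9) follows.

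For $\ell>1$, put $\lambda=\nu_{\ell-1}$ and write $V^{S\setminus a}=(U+\sqrt\lambda Z)O_a$. The pairs
$$v_j=\frac{u_j+\sqrt\lambda z_j}{\sqrt{1+\lambda}},\qquad w_j=\frac{\sqrt\lambda u_j-z_j}{\sqrt{1+\lambda}}$$
are spread, and $u_j=(v_j+\sqrt\lambda w_j)/\sqrt{1+\lambda}$. With $B$ as in Lemma 3,
$$M=\frac{O_a^T(I+\sqrt\lambda B)}{1+\lambda},\qquad F=\sqrt\lambda\,(I+\sqrt\lambda\,\mathbb EB)^{-1}(B-\mathbb EB).$$
Since $\lambda\le\log^7n$, Lemma 3(a) gives $\sqrt\lambda\|\mathbb EB\|=o(1)$ and $\mathbb EFF^T\preceq(\rho+o(1))\lambda I$. Now $\nu=\theta\lambda$, and $\theta-\rho$ is bounded below, so (9) holds.

*A common basis.* Put $A_a=(r/|a|)U_a^TX_a$. By Hoeffding's inequality, w.o.p. the relations
$$A_a=\bar M^T,\qquad \frac r{|a|}X_a^TX_a=\mathbb EMM^T$$
hold up to $\tilde O(r^2/\sqrt n)$ in norm.

The sample $\Omega_\ell$ is independent of $U$ and of all the $X_a$ at this level. Each entry of $T_a$ has at most $n$ expected nonzero terms, each of size $\tilde O(r^2/n)$. Bernstein's inequality gives $\|T_a-A_b^TA_a\|=\tilde O(r^3/\sqrt n)$ w.o.p. This bound also absorbs the missing diagonal terms when $a=b$.

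The matrix $O=A_b^{-T}(A_b^TA_b)^{1/2}$ is orthogonal and is the same for all blocks. Up to $n^{-0.45}$, the rows of $\tilde X_aO^T$ are $(I+F_i)u_i$, and $OC_aO^T$ equals
$$C^\circ=\nu I-\mathbb EFF^T\succeq c\nu I.$$
As $\nu\ge\theta r^{-4}$, we get $C_a\succeq(c\nu/2)I$.

*Spread rows.* The rows $\gamma_i$ of $\Gamma_aO^T$ are again independent Gaussians, independent of all earlier variables. Define $Z'$ by $V^SO^T=U_S+\sqrt\nu Z'$. Positive semidefinite matrices satisfy $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. So, up to an error below $n^{-1/6}$ in each row,
$$\binom{u_i}{z'_i}=\Phi_i\binom{u_i}{\gamma_i},\qquad \Phi_i=\begin{pmatrix}I&0\\F_i/\sqrt\nu&(C^\circ/\nu)^{1/2}\end{pmatrix}.$$
The matrix $\Phi_i$ is tame and $\mathbb E\Phi_i\Phi_i^T=I$. By Lemma 2 these rows are spread on each block, and hence on $S$.

*Stability.* If $\nu\le\log^{-3}n$, then (4) and (F3) give $\sigma_{\min}(V^S_J)\ge c-2\sqrt\nu\log n$, which suffices.

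Otherwise, the bound on $C_a$ lets us write $V^S=V'+\sqrt{c\nu/2}\,\Gamma'$ in distribution. Here $\Gamma'$ has i.i.d. $N(0,1/r)$ entries independent of $V'$. Keep the distinct rows of $J$ and project onto the orthogonal complement of the columns of $V'_J$. What remains is a Gaussian matrix with at least $(1+\varepsilon/2)r$ rows. By (F2), $\sigma_{\min}(V_J^S)\ge c'\sqrt\nu$, except with joint probability $e^{-c'r}$. Markov's inequality gives stability w.o.p. ∎

**Lemma 5 (Late levels).** *Let $0<\nu\le r^{-4}$. Suppose every $V^{S\setminus a}$ is $\nu$-close and is a function of $\mathcal F_{S\setminus a}$. Then w.o.p. least squares followed by (2) gives a $\theta\nu$-close $V^S$. If $S=[n]$, step 3 gives $\min_O\|\hat UO-U\|_F=O(\sqrt{n\nu})$, over orthogonal $O$. These statements are uniform in $\nu$. They remain true if each entry used in this step is perturbed by at most $\sqrt\nu/n$.*

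*Proof.* Replacing each $V^{S\setminus a}$ by $V^{S\setminus a}H_a$, with $H_a$ invertible, replaces $V^S$ by $V^SH_b^{-T}$. It leaves $\hat U\hat U^T$ unchanged. So we may choose the bases freely.

Given $U+Z$ on $S\setminus a$, put $H=U^+Z$, so that $\|H\|=O(\sqrt{r\nu})$. Multiply on the right by $(I+H)^{-1}$. We may then assume $V^{S\setminus a}=U+Z^a$ with
$$U_{S\setminus a}^TZ^a=0,\qquad \|Z^a\|_F^2\le(2+o(1))\nu|S\setminus a|,\qquad \max_j|z_j^a|^2=O(r\nu).$$

Condition on $\mathcal F_{S\setminus a}$. By Chernoff's bound, w.o.p. $\|Z_J^a\|_F^2=\tilde O(r\nu)$. Together with (4), this gives
$$x_i-u_i=-(U_J+Z_J^a)^+Z_J^au_i,\qquad \|(U_J+Z_J^a)^+Z_J^a-U_J^+Z_J^a\|_F=\tilde O(r\nu)=o(\sqrt{r\nu}).$$
Apply Lemma 3(b) with $V=U_{S\setminus a}$ and $W=Z^a$. After discarding a negligible event,
$$\mathbb E|x_i-u_i|^2\le(2\rho+o(1))\nu .$$
By (F1), w.o.p. $|x_i-u_i|^2=\tilde O(\nu)$. By (I) and Hoeffding's inequality, the average over $a$ is w.o.p. at most $(2\rho+o(1))\nu$. The permitted perturbation moves each $x_i$ by $o(\sqrt\nu)$.

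It remains to bound the alignment error. We have $G_b=I$, and for $a\ne b$,
$$G_a-I=(U_L+Z^b_L)^+(Z_L^a-Z_L^b).$$
Orthogonality gives $U_L^TZ_L^a=-U_b^TZ_b^a$ and $U_L^TZ_L^b=-U_a^TZ_a^b$. A single block of $U$ has norm $O(\sqrt{n/(rk)})$. The inverse Gram matrix of $U_L+Z_L^b$ has norm $O(r/n)$. Therefore
$$\|G_a-I\|_F=O(\sqrt{r\nu/k}+r\nu)=o(\sqrt{r\nu}).$$
Since $\|X_a\|^2=O(|a|/r)$, the matrix $X_a(G_a-I)^T$ has mean squared row norm $o(\nu)$. Its largest squared row norm is $o(r\nu)$. Hence $V^S-U_S$ meets both bounds required for $\theta\nu$-closeness.

If $S=[n]$, then in these bases $\|D-I\|_F=O(\sqrt{r\nu})$ and $\|V^{[n]}\|=O(\sqrt{n/r})$. The bound on $\hat U$ follows. ∎

The recursion reaches inverse polynomial accuracy. To go further we need the sampled problem to be polynomially conditioned. This follows by differentiating the recursion.

**Lemma 6 (Conditioning).** *W.o.p. every $\Delta\in\mathbb R^{n\times r}$ satisfies*
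$$\|U\Delta^T+\Delta U^T\|_F\le\tfrac12\|\Delta\|_F+2n^5\,|P_\Omega(U\Delta^T+\Delta U^T)|. \tag{10}$$

*Proof.* Let $t'\le t$ be least with $\theta^{t'}\le n^{-10}$. Consider an auxiliary run that starts from $V^S=(U+\Delta)_S$ at level $t-t'$ and reads the entries $P_\Omega K+g$. It applies least squares and (2) at all later levels, and then step 3. Call the resulting Gram matrix $\hat K(\Delta,g)$.

W.o.p. all its least squares problems have full rank at $(0,0)$, so $\hat K$ is smooth there. Write its derivative as $(\Delta,g)\mapsto\mathcal D\Delta+\mathcal Eg$.

Take independent $\Delta$ and $g$ with i.i.d. $N(0,1/r)$ and $N(0,1)$ entries respectively. Include their restrictions to $S$ in $\mathcal F_S$. For small $\tau>0$, the matrices $(U+\tau\Delta)_S$ are w.o.p. $\tau^2$-close. Iterating Lemma 5 gives, w.o.p. and uniformly in $\tau$,
$$\|\hat K(\tau\Delta,\tau n^{-8}g)-K\|_F\le\tau n^{-3}.$$
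Letting $\tau\to0$ shows that $\|\mathcal D\Delta+n^{-8}\mathcal Eg\|_F\le n^{-3}$ w.o.p.

So, w.o.p. over $U$, the sample and the lists, this bound holds with conditional probability at least $1/2$. A centred Gaussian vector with that property has standard deviation at most $2n^{-3}$ in every direction. Hence
$$\|\mathcal D\|\le2\sqrt r\,n^{-3}\le\tfrac12,\qquad \|\mathcal E\|\le2n^5 .$$

For any $U'$ near $U$, the run that starts from $U'$ and reads the entries of $U'U'^T$ returns $U'U'^T$ exactly. Differentiating this identity gives, for every $\Delta$,
$$U\Delta^T+\Delta U^T=\mathcal D\Delta+\mathcal E\,P_\Omega(U\Delta^T+\Delta U^T).$$
This proves (10). ∎

*Proof of Theorem 1.* Apply Lemmas 1, 4 and 5, with a union bound over the polynomially many level sets. After step 3, w.o.p. $\min_O\|\hat UO-U\|_F\le n^{-6}$. Assume also (10).

Step 4 commutes with orthogonal changes of basis. So rotate $\hat U$ optimally towards $U$, and put $\Delta_*=U-\hat U$. Then $\hat U^T\Delta_*$ is symmetric. For any $\Delta$ with $\hat U^T\Delta$ symmetric,
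$$\|\hat U\Delta^T+\Delta\hat U^T\|_F^2=2\|\hat U\Delta^T\|_F^2+2\|\hat U^T\Delta\|_F^2\ge\|\Delta\|_F^2 .$$
Replacing $U$ by $\hat U$ in (10) costs $O(n^{-1})\|\Delta\|_F$. Consequently, on this subspace,
$$\|\Delta\|_F\le5n^5\,|P_\Omega(\hat U\Delta^T+\Delta\hat U^T)| .$$

Now $K-\hat U\hat U^T=\hat U\Delta_*^T+\Delta_*\hat U^T+\Delta_*\Delta_*^T$. The least squares solution therefore satisfies $\|\Delta-\Delta_*\|_F\le5n^5\|\Delta_*\|_F^2$. The quantity $5n^5\min_O\|\hat UO-U\|_F$ starts at no more than $5/n$, and each step replaces it by at most its square. So $O(\log\log(1/\eta))$ steps suffice. The remaining operations were counted after (2). ∎

### 2.2 Optimality and the RBF Kernel

**Corollary 1 (Sharp threshold).** *Let $U$ be Gaussian, $\log^Cn\le r\le n^{1/100}$, and $\varepsilon\in(0,1)$ fixed. A uniform sample of expected size $(1+\varepsilon)nr$ allows polynomial time completion w.o.p. For large $n$, almost surely no set of at most $(1-\varepsilon)nr$ entries determines $K$ among positive semidefinite matrices of rank $r$, even together with the diagonal.*

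*Proof.* The first statement is Theorem 1. The second is the usual dimension count. These matrices form a manifold of dimension $nr-r(r-1)/2$, which exceeds $(1-\varepsilon)nr+n$. Each observation map is analytic, so its rank is locally constant at almost every $K$. Its fibre through $K$ then has positive dimension. There are finitely many patterns. ∎

Some growth of $r$ is necessary in Theorem 1. If $r=o(\log n)$, the sample misses an entire row with probability tending to one.

**Corollary 2 (RBF kernel).** *Let $x_1,\dots,x_n$ be unknown independent uniform points on the unit sphere of $\mathbb R^r$, with $r$ and $\Omega$ as in Theorem 1. For known $\gamma>0$, w.o.p. the matrix $\exp(-\gamma|x_i-x_j|^2)$ can be recovered to any precision from its entries on $\Omega$ by one run of Algorithm 1.*

*Proof.* Each observed entry gives $x_i^Tx_j$. Draw independent radii $s_i\sim\chi_r/\sqrt r$. The vectors $s_ix_i$ have i.i.d. $N(0,1/r)$ coordinates, and their inner products are known on $\Omega$. Complete their Gram matrix, divide out the radii, and apply the kernel function. ∎

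## 3 Conclusion

For Gram matrices of i.i.d. subgaussian factors with $\log^Cn\le r\le n^{1/100}$, cross-fitted ALS needs only $1+\varepsilon$ uniformly sampled entries per parameter. For Gaussian factors, the computational and information-theoretic thresholds therefore agree to first order.

The result has limits. The running time is a polynomial whose degree grows as $\varepsilon$ decreases, and we have not run experiments. The theorem concerns exact observations and isotropic factors, and it does not cover the averaged iteration of [1] itself. Natural next questions are whether arbitrary spectra admit the same threshold, and whether it can be reached in time nearly linear in $n$.
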